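# Ballooning Bandits on Similar Arms: Optimal Regret and the Value of the Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ballooning bandit problem with similarity feedback of Qi, Guo, Zhu and Zhang. One arm arrives in every round, and a pull reveals the rewards of all arms whose means are within $\epsilon$ of the pulled arm. We determine the optimal regret with and without access to the similarity graph.

For i.i.d. means, the set of arms that a pull reveals turns out to be far more informative than the rewards. For uniform means the optimal regret is $\Theta(\log T)$. The previous bound was $\tilde O(\sqrt T)$ with the graph, and no sublinear bound was known without it. If the upper tail of the means has exponent $\beta>1$, the optimal regret is bounded with the graph and is $\Theta\big(T^{(\beta-1)/(\beta(\beta+3))}\big)$ without it. Our algorithms attain these rates without knowing the distribution, $\epsilon$ or $T$. For Gaussian means, the regret is polylogarithmic with the graph and at least $T^{1/2-o(1)}$ without it.

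We also remove all assumptions on the arrivals. For arbitrary means in $[0,1]$ we find the minimax regret up to universal constants, jointly in $T$ and $\epsilon$. For fixed $\epsilon$ it is $\Theta(T^{2/3}\log^{1/3}T)$, whether or not the graph is known.

## 1 Introduction

In a ballooning bandit, a new arm becomes available in each round, and the learner competes with the best arm that has arrived so far. A typical example is a question-and-answer site that wants to show its best answer while new answers keep coming. With ordinary bandit feedback, the regret is linear unless the arrivals are restricted (Ghalme et al., 2021).

Qi et al. (2024, 2025) proposed to overcome this with side observations between similar arms. Two arms are joined by an edge exactly when their means differ by less than $\epsilon$, and pulling an arm reveals the rewards of its neighbors. They obtained sublinear regret when the means are i.i.d. or the best arm rarely changes. Their running examples are uniform, half-triangle and Gaussian means. For an unknown graph, they obtained a sublinear bound only in the Gaussian example.

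Their work leaves three questions. Does similarity alone make the problem learnable? How small can the regret be for i.i.d. arrivals? How much is knowledge of the graph worth? Our contributions answer these questions.

1. **Similarity alone suffices.** For arbitrary means in $[0,1]$, with or without the graph, the minimax regret is of order
$$\Psi(T,\epsilon):=\min\big\{T,\sqrt{T/\epsilon}\big\}+\min\big\{\epsilon T,\,(T^2\log T)^{1/3}\big\}.$$
In particular, it is sublinear exactly when $\epsilon T\to\infty$.

2. **For i.i.d. means, the optimal regret can be far below $\sqrt T$.** Near the top, a better arm has a smaller neighborhood. This gives a noiseless comparison with resolution about $1/t$ at time $t$, while rewards give only $1/\sqrt t$. With the graph, the optimal regret is $\Theta(\log T)$ for tail exponent $\beta=1$ and $\Theta(1)$ for $\beta>1$.

3. **We find the price of an unknown graph.** Without the graph, each comparison costs a pull. The optimal regret is still $\Theta(\log T)$ for $\beta=1$. For $\beta>1$ it is $\Theta(T^{\kappa})$, where
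$$\kappa:=\frac{\beta-1}{\beta(\beta+3)}.$$
This exponent is $1/10$ for the half-triangle distribution, and its maximum is $1/9$, at $\beta=3$. The lower bound holds for policies that know the distribution, while the matching algorithm takes no parameters.

4. **For Gaussian means the price is exponential.** The regret is polylogarithmic with the graph and $T^{1/2\pm o(1)}$ without it.

Table 1 compares these results with the earlier ones.

**Table 1: Regret in the ballooning setting.** Here $\epsilon\in(0,1)$ is fixed, except in the first row. A dash means that no sublinear bound was given.

| Means | Qi et al., with graph | Qi et al., without graph | This paper, with graph | This paper, without graph |
|---|---|---|---|---|
| Arbitrary in $[0,1]$ | – | – | $\Theta(\Psi)$ | $\Theta(\Psi)$ |
| Uniform ($\beta=1$) | $\tilde O(\sqrt T)$ | – | $\Theta(\log T)$ | $\Theta(\log T)$ |
| Half-triangle ($\beta=2$) | $\tilde O(\sqrt T)$ | – | $\Theta(1)$ | $\Theta(T^{1/10})$ |
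| Tail exponent $\beta>1$ | $\tilde O(\sqrt T)$ | – | $\Theta(1)$ | $\Theta(T^\kappa)$ |
| $\mathcal N(0,1)$ | $\tilde O(\sqrt T)$ | $T^{1/2+o(1)}$ | $O(\log^{9/2}T)$ | $T^{1/2\pm o(1)}$ |

## 2 Related Works

Feedback graphs go back to Mannor and Shamir (2011). The stochastic case was studied by Caron et al. (2012) and Lykouris et al. (2020), among others. For a fixed set of stochastic arms, Cohen et al. (2016) showed that regret $\tilde O(\sqrt{\alpha T})$ is attainable without seeing the graph, where $\alpha$ is the independence number. With arriving arms, we find that hiding the graph can turn bounded regret into polynomial regret.

The closest work is Qi et al. (2024, 2025). Our algorithm for arbitrary arrivals keeps three of their ideas: an online independent set, periodic scans that maintain it, and lower confidence bounds inside a neighborhood. We combine them with the MOSS index of Audibert and Bubeck (2009). Our lower bound for that setting proceeds in stages, like the $T^{2/3}$ lower bound of Besbes et al. (2014) under a variation budget. Here the graph must also be prevented from revealing the good arm.

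Ghalme et al. (2021) introduced ballooning bandits and assumed that the best arm tends to arrive early. Zheng et al. (2026) screen arriving arms against incumbents under bandit feedback. Under conditions on the gaps, they obtain regret $O(\sqrt{KT\log K})$ for $K$ arrivals, which is not sublinear when $K=T$. Mourtada and Maillard (2017) study a growing set of experts with full information.

The observation that a similarity graph carries information about the order of the means is not new. Xu et al. (2018) show that, for a fixed and known connected similarity graph, the best arm lies in one of two classes of arms with identical neighborhoods. Their model has no arrivals or side observations, and the graph information is given in advance.

Our tail condition comes from infinite-armed bandits (Berry et al., 1997; Wang et al., 2008), where Carpentier and Valko (2015) also estimate the exponent from data. Our screening rule is a one-sided sequential test in the sense of Wald (1945).

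## 3 Problem Formulation

### 3.1 Ballooning Bandits with Similar Arms

Fix $\epsilon\in(0,1]$. Arm $t$ arrives at the start of round $t$ and has mean $\mu_t$. The graph $G_t$ on $[t]=\{1,\dots,t\}$ joins two arms when their means differ by less than $\epsilon$. For any arm $i$, including $i>t$, let
$$N_t(i):=\{j\le t:\ |\mu_j-\mu_i|<\epsilon\}.$$
In round $t$ the learner pulls $i_t\in[t]$. It observes the set $N_t(i_t)$ and a reward $X_t(j)$ for each $j$ in that set. Given the arms, all rewards are independent. The rewards of arm $j$ are identically distributed, have mean $\mu_j$, and are $\frac12$-subGaussian.

A policy *with the graph* also sees $G_t$ before choosing $i_t$. A policy *without the graph* sees only its feedback. Let $i_t^*$ be the earliest best arm in $[t]$, and let $\mu_t^*$ be its mean. The regret is
$$R_T:=\mathbb E\sum_{t=1}^T(\mu_t^*-\mu_{i_t}).$$

All lower bounds are for rewards $\mathcal N(\mu_j,1/4)$. They allow the policy to know $T$, $\epsilon$ and the arrival model.

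### 3.2 Arrival Models

Under *arbitrary arrivals*, the means form any sequence fixed in advance. Under *random arrivals*, they are i.i.d. from a distribution $\mathcal P$, and $R_T$ also averages over them. For random arrivals in $[0,1]$, we call $x_i:=1-\mu_i$ the *depth* of arm $i$.

**Assumption 1 (tail exponent $\beta\ge1$).** The support of $\mathcal P$ is $[0,1]$, and $\epsilon<1$. For some $\bar x\in(\epsilon,1]$, the law of the depth has a density on $[0,\bar x)$ that lies between two positive multiples of $x^{\beta-1}$.

This covers $\mathrm{Beta}(a,\beta)$ for all $a>0$ and $\beta\geq 1$. The uniform distribution has $\beta=1$, and the half-triangle density $2(1-\mu)$ has $\beta=2$.

### 3.3 Notations

The positive constants $c,C$ may change from line to line. They are universal for arbitrary arrivals and may depend on $(\mathcal P,\epsilon)$ for random arrivals.

**Table 2: Notation**

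| Symbol | Description |
|---|---|
| $O(i),\ \bar\mu(i)$ | current number of observations and empirical mean of arm $i$ |
| $\alpha$ | independence number of $G_T$ |
| $D$ | $\max\{1,\ \max_{i,j\le T}(\mu_i-\mu_j)\}$ |
| $H$ | number of distinct values among $\mu_1^*,\dots,\mu_T^*$ |
| $\Gamma$ | $\min_{2\le t\le T}\lvert\mu_t-\mu_{t-1}^*\rvert$ |
| $\psi(b)$ | $b(1+b)/(1+3b)$ |
| $\delta_n$ | $n^{-\psi(1/\beta)}=n^{-(\beta+1)/(\beta(\beta+3))}$ |
| $\log^+x$ | $\log\max\{1,x\}$ |

On $[0,1]$, the function $\psi$ is increasing, $1$-Lipschitz and at most $1/2$. Direct substitution gives
$$n\delta_n^{\beta+1}=n^{-1/\beta}\delta_n^{-2}=n^\kappa,\qquad n\delta_n^\beta=n^{2/(\beta+3)},\qquad \delta_n\ge\max\{n^{-1/\beta},n^{-1/2}\}.\tag{1}$$

## 4 Arbitrary Arrivals

### 4.1 Lower Bounds

**Theorem 1.** There are universal constants $c,T_0>0$ with the following property. For all $T\ge T_0$, all $\epsilon\in(0,1]$ and every policy with the graph, some sequence of means in $[0,1]$ gives $R_T\ge c\,\Psi(T,\epsilon)$.

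*Proof.* We use $m$ stages of length $\ell=\lfloor T/m\rfloor$. Arms arriving after the last stage have mean $0$. In each stage, one of the first $k\le\ell/2$ arrivals is chosen uniformly and independently to be *special*. Its mean is raised so that it exceeds every other arm available in that stage by at least $\Delta$. The graph will not depend on these choices.

It suffices to show that, in each of the last $\ell-k$ rounds of a stage, the special arm is pulled with probability at most $1/2$. The average regret is then at least $m\ell\Delta/4\ge T\Delta/8$.

Condition on the special arms of earlier stages. Let $\mathbb P_j$ be the law of the history through the current stage when candidate $j$ is special. Let $\mathbb P_0$ be this law when no candidate is raised.

*Case 1: $\epsilon\ge T^{-1/3}/30$.* Put $\Delta=\frac18\min\{\epsilon,(\log T/T)^{1/3}\}$, so that $T\Delta\ge c\Psi$.

At least $1/(4\epsilon)$ of the pieces $[2r\epsilon,2r\epsilon+\epsilon/2]$, $r=0,1,\dots$, lie in $[0,1]$. Two means in these pieces are adjacent exactly when they lie in the same piece. Each piece contains at least $\epsilon/(4\Delta)$ nonoverlapping intervals of length $\Delta$. Choose $m=\lceil1/(16\Delta)\rceil$ such intervals $[\theta_e,\theta_e+\Delta]$, in increasing order.

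In stage $e$ all arrivals have mean $\theta_e$, except that the special arm has mean $\theta_e+\Delta$. Take $k=\lfloor\ell/2\rfloor$, which is at least $\sqrt T$ for large $T$. By Lemma 3(a),
$$\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le2\Delta^2\ell\le32\Delta^3T\le(\log T)/16.$$
By Fano's inequality, the special arm is pulled with probability at most $1/2$ when $T$ is large.

*Case 2: $\epsilon<T^{-1/3}/30$.* Put
$$\epsilon'=\max\{\epsilon,1/T\},\qquad \Delta=\frac1{40\sqrt{\epsilon'T}},\qquad m=\Big\lfloor\frac1{5\Delta}\Big\rfloor,\qquad k=\Big\lfloor\frac\Delta{\epsilon'}\Big\rfloor .$$
Again $T\Delta\ge c\Psi$. For large $T$ we have $k\ge4$ and $4k\le\ell\le10\Delta T$.

In stage $e\in[m]$, the candidates have means $3e\Delta+r\epsilon'$ for $0\le r<k$, except that the special one is raised to $3e\Delta+2\Delta$. The other arrivals have mean $0$. Every candidate is isolated in the graph, so it is observed only when pulled. Hence
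$$\frac1k\sum_j\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le\frac{8\Delta^2\ell}{k}\le160\Delta^2\epsilon'T=\frac1{10}.$$
By Pinsker's and Jensen's inequalities, the special arm is pulled with probability at most $1/k+\sqrt{1/20}<1/2$. ∎

### 4.2 Anchored-MOSS

Algorithm 1 maintains an independent set $\mathcal I$ of *anchors* and selects one by the MOSS index. It leaves that anchor only for a neighbor that is certified to be better. When the best anchor is selected, the pulled arm therefore reveals all of the anchor's better neighbors. This is what removes the dependence on the minimum gap.

Write $r(i)=\sqrt{2\log T/O(i)}$. An unobserved arm has index $+\infty$ and confidence interval $\mathbb R$.

> **Algorithm 1: Anchored-MOSS.** Input: $T$. Start with $\mathcal I=\emptyset$ and repeat:
>
> 1. *Scan.* Let $s$ be the current round. Pull each anchor once. While some arm of $[s]$ has not been observed in this scan, pull the earliest such arm and add it to $\mathcal I$.
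> 2. In each of the next $\lceil\sqrt{T|\mathcal I|}\rceil$ rounds:
>    - Let $j_t$ maximize $\bar\mu(j)+\sqrt{\log^+\!\big(T/(|\mathcal I|O(j))\big)/O(j)}$ over $j\in\mathcal I$.
>    - Let $v$ maximize $\bar\mu(i)-r(i)$ over $i\in N_s(j_t)$.
>    - Pull $v$ if $\bar\mu(v)-r(v)>\bar\mu(j_t)+r(j_t)$. Otherwise pull $j_t$.
>
> *Version with the graph.* Omit the scans. In each round set $s=t$, add arm $t$ to $\mathcal I$ if it has no neighbor there, and choose an arm as in Step 2.

**Regret Analysis of Anchored-MOSS.**

**Theorem 2.** For every $T\ge2$ and every sequence of real means, both versions of Algorithm 1 satisfy
$$R_T\le CD\sqrt{\alpha T}+C\min\Big\{\epsilon T,\ (DT^2\log T)^{1/3},\ \sqrt{HT\log T}\Big\}.\tag{2}$$
The version with the graph also satisfies
$$R_T\le C\alpha\Big(D+\frac{\log T}\epsilon\Big)+CH\Big(1+\frac{\log T}\Gamma\Big).\tag{3}$$

*Proof Sketch.* Scanning and choosing among the anchors cost $O(D\sqrt{\alpha T})$. The remaining rounds behave as under full information. The best arm may change in every round, but its mean only increases, so it rises by more than $h$ at most $D/h$ times. This gives regret $hT+O(\sqrt{(D/h)T\log T})$, and we optimize over $h$. The full proof is in Appendix B.1. ∎

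For means in $[0,1]$ we have $D=1$ and $\alpha\le\min\{T,2/\epsilon\}$. Theorems 1 and 2 therefore give the following.

**Corollary 1.** For $T\ge T_0$ and $\epsilon\in(0,1]$, the minimax regret over all sequences of means in $[0,1]$ is $\Theta(\Psi(T,\epsilon))$, with or without the graph. It is attained without knowing $\epsilon$.

## 5 Random Arrivals With Known Graph

### 5.1 Lower Bounds

**Theorem 3.** Under Assumption 1 and for large $T$, every policy with the graph has $R_T\ge c\log T$ if $\beta=1$, and $R_T\ge c$ if $\beta>1$.

*Proof.* Fix a large round $t$. For distinct $i,j\le t$, let $A_{ij}$ be the event that $x_i<1/t$, that $2/t<x_j<3/t$, and that no other arm of $[t]$ has depth in $[0,3/t]\cup[\epsilon,\epsilon+3/t]$. These events are disjoint, and each has probability at least $ct^{-2\beta}(1-C/t)^t$.

Exchanging the means of $i$ and $j$ is a measure-preserving map from $A_{ij}$ to $A_{ji}$, and it leaves $G_t$ unchanged. The KL divergence between the two histories is at most $4t(3/t)^2\le1/2$. By Pinsker's inequality, the probabilities of missing the best arm in round $t$ in the two instances sum to at least $1/2$.

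A miss costs at least $1/t$. So round $t$ has expected regret at least $ct^{1-2\beta}$. Summing over $t$ proves the claim. ∎

### 5.2 Neighborhood Comparison

An arm of depth $x<\epsilon$ is adjacent exactly to the arms of depth less than $x+\epsilon$. Thus, if $x_i<x_j<\epsilon$, any arm with depth in $[x_i+\epsilon,x_j+\epsilon)$ shows that $i$ is better than $j$.

Algorithm 2 keeps an *incumbent* $u$ and moves to arms with smaller neighborhoods. Neighborhoods also shrink toward the worst arm, so the algorithm needs two safeguards. It limits the shrinkage within an epoch, measured from a *pivot* $p$. It also resets the incumbent when the rewards show a clearly better arm.

> **Algorithm 2: Neighborhood Comparison.** Pull arm 1 in rounds 1 and 2, and set $u=p=1$. For $n=2,4,8,\dots$, run *epoch* $n$, which consists of rounds $n+1,\dots,2n$:
>
> 1. Let $\lambda_n=1/\log n$. For $i\le n$ let $L(i)=\bar\mu(i)-\sqrt{3\log n/O(i)}$, with $L(i)=-\infty$ if $O(i)=0$. Let $v$ maximize $L$.
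> 2. If $L(v)>L(p)+\lambda_n^2$, *reset* $u\leftarrow v$. Then, in either case, set $p\leftarrow u$.
> 3. In each round, run Compare on every available arm not yet compared in this epoch. Then pull $u$.
>
> **Compare$(i)$:** if $N_n(i)\subsetneq N_n(u)$ and $|N_n(p)\setminus N_n(i)|\le\lambda_nn$, set $u\leftarrow i$.

**Theorem 4.** Under Assumption 1 and for all $T\ge2$, Algorithm 2 has $R_T\le C\log T$ if $\beta=1$, and $R_T\le C$ if $\beta>1$.

*Proof Sketch.* From any state, the pivot gets close to the top within $O(1/\epsilon)$ epochs with high probability. After that, the incumbent has the same neighbors in $[n]$ as the best arm. The expected gap between two such arms is $O(n^{-2+1/\beta})$. The full proof is in Appendices B.2 and B.3. ∎

**Remark 1.** Observing every arm makes the problem exponentially harder. For uniform means and $\epsilon=1$, the graph is almost surely complete and every policy has $R_T=\Omega(\sqrt{T/\log T})$.

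To see this, give the learner $t$ samples of every arm before round $t$. The posterior density of a depth is proportional to $e^{-2t(x-\hat x)^2}$ on $[0,1]$, where $\hat x$ is its empirical value. With probability at least $1-1/t$, every arm has $\hat x\ge-\sqrt{\log t/t}$. Put $h=(t\log t)^{-1/2}$. For large $t$ and $x\in[0,h]$, the density at $x+h$ is then at least $e^{-10}$ times the density at $x$. So the pulled arm has expected depth at least $ch$, while the best arm has expected depth $1/(t+1)$.

## 6 Unknown Graph Structure Under Random Arrivals

Without the graph, the learner must pull an arm to see its neighborhood. It can first watch the arm for free, as a neighbor of the incumbent. Watching for $\delta^{-2}$ rounds screens out arms whose depth is much larger than $\delta$.

In epoch $n$, about $n\delta^\beta$ arms survive this screening, and pulling each costs about $\delta$. The best mean rises by about $n^{-1/\beta}$, and the learner finds each improvement $\delta^{-2}$ rounds late. This suggests a cost of
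$$n\delta^{\beta+1}+n^{-1/\beta}\delta^{-2},$$
whose two terms balance at $\delta=\delta_n$, by (1). We now prove that this trade-off is both unavoidable and attainable.

### 6.1 Lower Bounds

The argument compares a rare excellent arrival, a *star*, with a common arrival that looks the same, a *decoy*.

Let $I$ be the set of integers in $(T/2,3T/4]$, and let $w\le T/4$ be a positive integer. Fix four sets of means: $\mathsf A$ (stars), $\mathsf B$ (decoys), $\mathsf C$ (costly arms) and $\mathsf E$ (ordinary arms). For $i\in I$, a *check* of $i$ is a pull, in rounds $i,\dots,i+w-1$, of arm $i$ or of an arm with mean in $\mathsf C$. Let $V_i$ be the event that $i$ is checked. Let $U_i$ be the event that the other $T-1$ arms all have means in $\mathsf E$. Define
$$M_{\rm star}=\sum_{i\in I}\mathbb P(\mu_i\in\mathsf A,\,U_i,\,V_i^c),\qquad M_{\rm decoy}=\sum_{i\in I}\mathbb P(\mu_i\in\mathsf B,\,V_i).$$

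**Lemma 1.** Suppose that, whenever the other means are fixed in $\mathsf E$, changing $\mu_i$ from a value in $\mathsf A$ to a value in $\mathsf B$ changes the probability of $V_i$ by at most $1/2$. Then
$$\frac{M_{\rm star}}{\mathcal P(\mathsf A)}+\frac{M_{\rm decoy}}{\mathcal P(\mathsf B)}\ge\frac{|I|}2\,\mathcal P(\mathsf E)^{T-1}.$$

*Proof.* Fix the other means in $\mathsf E$. For $a\in\mathsf A$ and $b\in\mathsf B$, we have $\mathbb P(V_i^c\mid\mu_i=a)+\mathbb P(V_i\mid\mu_i=b)\ge1/2$. Average over $a\sim\mathcal P(\cdot\mid\mathsf A)$ and $b\sim\mathcal P(\cdot\mid\mathsf B)$, integrate over $U_i$, and sum over $i$. ∎

**Theorem 5.** Under Assumption 1 with $\beta>1$, and for large $T$, every policy without the graph has $R_T\ge cT^\kappa$.

*Proof.* Put $\delta=\delta_T$, $\Delta=T^{-1/\beta}$ and $w=\lfloor\delta^{-2}/16\rfloor$. By (1), $\Delta\le\delta$ and $w\le T/4$. Take $T$ so large that $2\delta<\epsilon$. In terms of depth, let
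$$\mathsf A=\{x<\Delta\},\qquad\mathsf B=\{\delta<x<2\delta\},\qquad\mathsf C=\{x\ge\epsilon\},\qquad\mathsf E=\{x\ge2\Delta\}.$$
Then $\mathcal P(\mathsf A)\ge c/T$, $\mathcal P(\mathsf B)\ge c\delta^\beta$ and $\mathcal P(\mathsf E)^{T-1}\ge c$.

*Stars and decoys look alike.* An arm of depth less than $\epsilon$ is adjacent to $i$ whether $i$ is a star or a decoy. So, until the first check of $i$, any given pull displays the same neighborhood in both cases. Hence $V_i$ is the same function, in both cases, of the policy's randomness and the rewards up to round $i+w-1$. Only $w$ of these rewards change their law, with total divergence at most $2w(2\delta)^2\le1/2$. Pinsker's inequality gives the hypothesis of Lemma 1.

*Missing a star is costly.* The events $\{\mu_i\in\mathsf A\}\cap U_i$ are disjoint. On such an event, if $i$ is not checked, each of $w$ rounds costs at least $\Delta$. Thus $R_T\ge w\Delta M_{\rm star}$.

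*Checking decoys is costly.* Let $\Omega$ be the event that some arm of index at most $T/2$ has depth at most $\delta/2$, and that every $w$ consecutive arms include at most $1/\delta$ decoys. The expected number of decoys among $w$ arms is $O(\delta^{\beta-2})=o(1/\delta)$. By Lemma 2(b) and (1), for large $T$,
$$\mathbb P(\Omega^c)\le e^{-cT\delta^\beta}+T2^{-1/\delta}\le1/T.$$
On $\Omega$, charge each checked decoy to its first check. A pull of a decoy costs at least $\delta/2$ and receives at most one charge. A pull of a costly arm costs at least $\epsilon/2$ and receives at most $1/\delta$ charges. Thus $R_T\ge\frac{\epsilon\delta}2(M_{\rm decoy}-1)$.

Substituting both bounds into Lemma 1 and dividing by $T$ gives
$$c\le\frac{R_T}{w\Delta}+\frac{R_T}{T\delta^{\beta+1}}+\frac1{T\delta^\beta}.$$
By (1), the first two denominators are of order $T^\kappa$ and the last term tends to zero. ∎

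For $\beta=1$, Theorem 3 already gives the lower bound $c\log T$ without the graph.

### 6.2 Screen-and-Compare

Algorithm 3 estimates $1/\beta$ from the spread of the top arms and sets $\delta$ accordingly. It tests each arm sequentially against the incumbent, and spends a pull on a comparison only when the arm passes this test.

> **Algorithm 3: Screen-and-Compare.** Run Algorithm 2 with Step 3 replaced by the following.
>
> 3. Let $\rho$ be $L(v)$ minus the $\lceil n^{2/3}\rceil$-th largest value of $L$. Let $b$ be $3\log(1/\rho)/\log n$, clipped to $[0,1]$. Set $\delta=8n^{-\psi(b)}$. Every arm, present or future, starts the epoch unflagged and with score $S(i)=0$.
> 4. In an odd round $t$, pull $u$. For each observed arm $i$, add $X_t(i)-X_t(u)+\delta$ to $S(i)$. If $S(i)\ge1/\delta$, *flag* $i$ for the rest of the epoch.
> 5. In an even round, if some flagged arm has not been compared in this epoch, pull the earliest such arm $i$ and run Compare$(i)$. Otherwise pull $u$.

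The first round of each epoch pulls $p$. So every neighborhood used by Compare has been revealed by a pull in the same epoch.

**Regret Analysis of Screen-and-Compare.**

**Theorem 6.** Under Assumption 1 and for all $T\ge2$, Algorithm 3 has $R_T\le C\log T$ if $\beta=1$, and $R_T\le CT^\kappa$ if $\beta>1$. It uses neither the graph nor any of $\mathcal P,\beta,\epsilon,T$.

*Proof Sketch.* The estimate $b$ has error $O(1/\log n)$, so $\delta$ is of order $\delta_n$. If the pivot has depth $y$, the flagged arms cost $O(n(y+\delta)^{\beta+1})$, and each new best arm is flagged after $O(\delta^{-2})$ rounds on average. A contraction argument across epochs shows that $y$ is of order $n^{-1/\beta}$. The full proof is in Appendices B.2 and B.4. ∎

### 6.3 Gaussian Means

With unbounded means, a new best arm can lie more than $\epsilon$ above all earlier arms. The graph shows such an arm at once as an isolated vertex. Without the graph, it looks like any of the many poor arms that the learner does not observe.

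**Theorem 7.** Let $\mathcal P=\mathcal N(0,1)$ and fix $\epsilon\in(0,1]$. Algorithm 1 has regret $O(\log^{9/2}T)$ with the graph and $O(\sqrt T\log T)$ without it. For large $T$, every policy without the graph has
$$R_T\ge c\sqrt T\,e^{-\epsilon\sqrt{(\log T)/2}}.$$

The proof is in Appendix B.5.

## 7 Conclusion

Similarity feedback makes ballooning bandits learnable for every arrival order, and in the worst case the graph is worth only a constant factor. Under random arrivals, the optimal regret is much smaller because neighborhoods can be compared without noise. There the graph can make the difference between bounded and polynomial regret, and we determined the exponent for every $\beta\ge1$.

Some questions remain. For Gaussian means we have not determined the power of the logarithm or the $T^{o(1)}$ factor. Our upper bounds cover Bernoulli rewards, but the lower bounds use Gaussian rewards, and the rates may improve when the variance vanishes near the top. Finally, the two arrival models use different algorithms, and we do not know how well one policy can do in both.

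## Appendix A: Facts and Lemmas

Whether an arm is observed in a round is decided before that round's rewards are drawn. We may therefore regard the successive observations of a fixed arm as an i.i.d. sequence. The following facts are standard.

**Lemma 2.** Let $\bar\xi_n$ be the average of the first $n$ terms of an independent, centered, $\frac12$-subGaussian sequence, and let $y>0$.

(a) $\mathbb P(\bar\xi_n\ge y)\le e^{-2ny^2}$.

(b) (Chernoff.) If $X$ is a sum of independent indicators and $y\ge6\,\mathbb EX$, then $\mathbb P(X\ge y)\le2^{-y}$.

(c) (Massart, 1990.) The empirical distribution function $F_n$ of $n$ i.i.d. samples from $F$ satisfies $\mathbb P(\|F_n-F\|_\infty>y)\le2e^{-2ny^2}$.

(d) (Ville.) A nonnegative supermartingale started at $1$ ever reaches $y$ with probability at most $1/y$.

(e) (Lattimore and Szepesvári, 2020, Lemma 9.3, rescaled.) For $\theta\in(0,1)$,
$$\mathbb P\Big(\exists n\ge1:\ \bar\xi_n+\sqrt{\log^+(1/(n\theta))/n}\le-y\Big)\le4\theta/y^2.$$

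**Lemma 3.** (a) (Qi et al., 2025, Lemma 1.) Consider two instances with the same graph and Gaussian rewards of variance $1/4$. The KL divergence between their histories is $\sum_i2(\mu_i-\mu_i')^2\,\mathbb E_\mu[O(i)]$. This is the chain rule, and it applies unchanged to arriving arms.

(b) (Pinsker.) For every event $A$, $|\mathbb P(A)-\mathbb Q(A)|\le\sqrt{\mathrm{KL}(\mathbb P,\mathbb Q)/2}$.

(c) (Fano.) For disjoint events $A_1,\dots,A_k$ with $k\ge2$,
$$\frac1k\sum_j\mathbb P_j(A_j)\le\frac{\max_j\mathrm{KL}(\mathbb P_j,\mathbb P_0)+\log2}{\log k}.$$

**Lemma 4 (records).** In an i.i.d. sequence with ties broken by independent uniform labels, the events that term $t$ is the largest so far are independent and have probabilities $1/t$.

## Appendix B: Detailed Proofs

### B.1 Proof of Theorem 2

The anchors and the scan times depend only on the graph, so they are deterministic. Call the rounds outside scans *main rounds*. For a main round $t$, let $s(t)$ be the current value of $s$, let $g_t=i^*_{s(t)}$, and let $J_t$ be the anchor with the largest mean. The anchors lie in $[s(t)]$ and dominate it, so
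$$\mu_{J_t}\le\mu_{g_t}<\mu_{J_t}+\epsilon.\tag{4}$$

By Lemma 2(a), with probability at least $1-2T^{-2}$ we have $|\bar\mu(i)-\mu_i|\le r(i)$ for all arms at all times. The complement contributes at most $D$ to the regret. On this *confidence event*, $\mu_{i_t}\ge\mu_{j_t}$ in every main round.

**Step 1: scans.** A scan that ends with $k$ anchors takes $k\le\sqrt{\alpha/T}\cdot\sqrt{Tk}$ rounds. Unless it is the last scan, it is followed by at least $\sqrt{Tk}$ main rounds. So the scans take at most $\sqrt{\alpha T}+\alpha\le2\sqrt{\alpha T}$ rounds in total.

A scan and its main rounds last at most $3\sqrt{\alpha T}$ rounds, and $\mu_t^*$ rises by at most $D$ overall. Hence the sum of $\mu_t^*-\mu_{g_t}$ over main rounds is at most $3D\sqrt{\alpha T}$.

Both costs vanish with the graph. It remains to bound the sum of $\mu_{g_t}-\mu_{i_t}$ over main rounds.

**Step 2: rounds with $j_t\ne J_t$.** Let $d_t=\mu_{J_t}-\mu_{j_t}$, which is either $0$ or at least $\epsilon$. By (4), such a round costs at most $d_t+\epsilon\le2d_t$ on the confidence event. We bound $\mathbb E\sum_td_t$ without conditioning on that event. We may assume $\alpha<T$, since otherwise (2) and (3) are trivial.

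An anchor is selected while unobserved at most once, and these rounds contribute at most $\alpha D$. In any other main round all indices are finite. Suppose $j_t$ is the $k$-th anchor added and has $n$ observations. Write $\bar\mu_n(j)$ for the average of the first $n$ observations of arm $j$. Comparing the indices of $j_t$ and $J_t$, and using $k\le|\mathcal I|\le\alpha$, gives
$$d_t\le Z_t+\big(\bar\mu_n(j_t)-\mu_{j_t}\big)+\sqrt{\frac{\log^+(T/(kn))}n},$$
where
$$Z_t:=\sup_{m\ge1}\Big(\mu_{J_t}-\bar\mu_m(J_t)-\sqrt{\frac{\log^+(T/(\alpha m))}m}\Big).$$
Each pair $(k,n)$ occurs at most once, because a selected anchor is always observed.

Fix $y>0$. Lemma 2(e) gives $\mathbb E(Z_t-y)_+\le4\alpha/(Ty)$. For each anchor $j$, Lemma 2(a) gives
$$\sum_{n\ge1}\mathbb E\big(\bar\mu_n(j)-\mu_j-y\big)_+\le\int_y^\infty\frac{dz}{2z^2}=\frac1{2y}.$$
Therefore
$$\mathbb E\sum_t(d_t-3y)_+\le\alpha D+\frac{5\alpha}y+\sum_{k\le\alpha}\sum_{n\ge1}\Big(\sqrt{\frac{\log^+(T/(kn))}n}-y\Big)_+ .$$
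The inner sum is at most $\int_0^{T/k}\sqrt{\log(T/(kz))/z}\,dz=\sqrt{2\pi T/k}$. It is also at most $2\log T/y$, since its terms vanish for $n>\log T/y^2$.

Taking $y=\sqrt{\alpha/T}$ gives $\mathbb E\sum_td_t\le CD\sqrt{\alpha T}$. Taking $y=\epsilon/4$, for which $d_t\le4(d_t-3y)_+$, gives $\mathbb E\sum_td_t\le C\alpha(D+\log T/\epsilon)$.

**Step 3: rounds with $j_t=J_t$.** Work on the confidence event. By (4), each such round costs less than $\epsilon\le1$. This gives the term $\epsilon T$ in (2).

Fix $h\in[0,\epsilon]$ and split these rounds, in order, into segments. Start a new segment when $J_t$ changes, or when $\mu_{g_t}$ exceeds its value at the start of the segment by more than $h$. Let $Q\le T$ be the number of segments.

A change of $J_t$ raises $\mu_{J_t}$ by at least $\epsilon$. So for $h>0$ we have $Q\le1+D/\epsilon+D/h\le3D/h$. By (4), a change of $J_t$ also raises $\mu_{g_t}$. So for $h=0$ we have $Q\le H$.

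Consider a segment with anchor $J$ and initial value $g$ of $g_t$. The means of $g$, of $J$ and of every arm pulled in the segment lie in $[\mu_J,\mu_J+\epsilon)$. Hence every round of the segment reveals both $g$ and $J$.

Since $g\in N_{s(t)}(J)$, the arm $v$ satisfies $\bar\mu(v)-r(v)\ge\mu_g-2r(g)$. If $v$ is pulled, then $\mu_v\ge\mu_g-2r(g)$. If $J$ is pulled, then $\mu_J+2r(J)\ge\mu_g-2r(g)$. So for $k\ge1$, round $k+1$ of the segment costs at most
$$h+4\sqrt{2\log T/k}.\tag{5}$$
By Cauchy–Schwarz, all segments together cost at most $hT+C\sqrt{QT\log T}$.

Taking $h=0$ gives $C\sqrt{HT\log T}$. Taking $h=(D\log T/T)^{1/3}$ gives $C(DT^2\log T)^{1/3}$. If this $h$ exceeds $\epsilon$, the bound $\epsilon T$ is already smaller. This proves (2).

For (3), take $h=0$ and note that $g_t=i_t^*$. Every positive gap $\mu_t^*-\mu_i$ with $i\le t$ is at least $\Gamma$, as one sees at the arrival of the later of $i$ and $i_t^*$. By (5), round $k+1$ of a segment therefore has no regret once $k>32\log T/\Gamma^2$. So each segment costs at most $1+64\log T/\Gamma$. Together with Step 2, this proves (3). ∎

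### B.2 Lemmas for Algorithms 2 and 3

We work under Assumption 1. Throughout, $n$ is a power of two that exceeds a constant depending on $(\mathcal P,\epsilon)$. Earlier epochs contribute $O(1)$ regret. Since regret is nondecreasing, we may run the last epoch to its end.

Let $y_n$ be the depth of the pivot in epoch $n$, and put $\eta=\frac14\min\{\epsilon,\bar x-\epsilon\}$. Assumption 1 gives $cx^\beta\le\mathbb P(x_i\le x)\le Cx^\beta$ for all $x\in[0,1]$. Because the support is $[0,1]$, every open subinterval of length $\eta$ has probability at least $c$.

For a power of two $m$, let $\mathcal E_m$ be the event that the following three statements hold.

- **(E1)** For every interval, the number of arms of $[m]$ with depth in it is within $3\sqrt{m\log m}$ of its expectation.
- **(E2)** For every $a\ge\delta_m$, at most $Cma^\beta$ arms of $[2m]$ have depth at most $a$.
- **(E3)** At the start of epoch $m$, every observed arm has $|\bar\mu(i)-\mu_i|\le\sqrt{3\log m/O(i)}$.

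By Lemma 2(c) and 2(a), (E1) and (E3) each fail with probability at most $2m^{-4}$. For (E2), apply Lemma 2(b) at the points $a=2^k\delta_m\le1$ and use $m\delta_m^\beta=m^{2/(\beta+3)}$. Hence $\mathbb P(\mathcal E_m^c)\le Cm^{-4}$.

Let $K=\lceil2/\epsilon\rceil+1$ and $\mathcal G_n=\bigcap_{k=0}^K\mathcal E_{n/2^k}$. Then $\mathbb P(\mathcal G_n^c)\le Cn^{-4}$. Let $\mathcal H_n$ be the $\sigma$-field generated by all the means and the history through round $n$. The event $\mathcal G_n$, the depth $y_n$ and the value of $\delta$ in epoch $n$ are all $\mathcal H_n$-measurable.

**Lemma 5.** Suppose (E1) holds at a sufficiently large $m$, and $x_u\le2\eta$.

(a) If $x_i\le x_u$, then $N_m(i)\subseteq N_m(u)$. The difference consists of the arms of $[m]$ with depth in $[x_i+\epsilon,x_u+\epsilon)$.

(b) If $N_m(i)\subsetneq N_m(u)$, then $x_i<x_u$.

*Proof.* An arm of depth $x<\epsilon$ is adjacent exactly to the arms of depth less than $x+\epsilon$. This proves (a), and it proves (b) when $x_i<\epsilon$.

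Suppose $x_i\ge\epsilon$, and put $a=\max\{\epsilon+2\eta,\,x_i-\eta\}$. By (E1), some arm of $[m]$ has depth in $(a,a+\eta)\subseteq[0,1]$. That arm is within $3\eta<\epsilon$ of $i$ and is not adjacent to $u$. So $N_m(i)\not\subseteq N_m(u)$. ∎

**Lemma 6.** For both algorithms, the following hold on $\mathcal G_n$.

(a) $y_n\le2\lambda_n^2$. If epoch $n$ starts with a reset, then $y_n\le y_{n/2}/10$.

(b) The depth of $u$ does not increase during epoch $n$. After Compare$(i)$ has been run, for the rest of the epoch either $x_u\le x_i$ or $N_n(u)=N_n(i)$.

(c) In Algorithm 3, $c\delta_n\le\delta\le C\delta_n$.

*Proof.* We first show that, for powers of two $m\in[n/2^K,n/2]$,
$$y_{2m}\le(y_m-\epsilon)_++2\eta.\tag{6}$$
Let $p$ be the pivot of epoch $m$, and put $a=(y_m-\epsilon)_+$. By (E1), at least $cm>\lambda_mm$ arms of $[m]$ have depth in $(a,a+\eta)$. All of them lie in $N_m(p)$.

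During the epoch, the sets $N_m(u)$ are nested and omit at most $\lambda_mm$ members of $N_m(p)$. So one of these arms is observed in all $m/2$ odd rounds. By (E3), at the start of epoch $2m$ we have $1-L(v)\le a+\eta+o(1)$.

If a reset occurs, then $y_{2m}\le1-L(v)\le a+2\eta$. If not, then
$$y_m\le1-L(p)\le1-L(v)+\lambda_{2m}^2\le a+2\eta.$$
Since $2\eta<\epsilon$, this forces $a=0$ and $y_m\le2\eta$. Lemma 5(b) then gives $y_{2m}\le y_m\le2\eta$. This proves (6).

Since $2\eta\le\epsilon/2$, applying (6) $K-1$ times gives $y_{n/2}\le2\eta$. By Lemma 5(b), every incumbent of epoch $n/2$ has depth at most $y_{n/2}$. So every arm of $[n/2]$ with depth less than $\epsilon$ is observed at least $n/4$ times.

Put $r_n=\sqrt{48\log n/n}$. At the start of epoch $n$, (E3) gives
$$L(i)\le\mu_i\ \text{ for all }i\le n,\qquad L(i)\ge\mu_i-r_n\ \text{ if }i\le n/2\text{ and }x_i<\epsilon.\tag{7}$$
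By (E1), the best arm of $[n/2]$ has depth $O((\log n/n)^{1/(2\beta)})$. Hence
$$0\le1-L(v)\le C(\log n/n)^{1/(2\beta)}=o(\lambda_n^2).\tag{8}$$

(a) Let $p$ be the pivot of epoch $n/2$. Without a reset, (8) gives $y_n\le y_{n/2}\le1-L(p)\le2\lambda_n^2$. With a reset, $y_n\le1-L(v)=o(\lambda_n^2)$, while (7) gives $y_{n/2}\ge1-L(p)-r_n\ge\lambda_n^2-r_n$.

(b) The first claim follows from (a) and Lemma 5(b). It implies the second claim if $x_u<x_i$ when Compare$(i)$ is run.

Otherwise $N_n(i)\subseteq N_n(u)$ at that time. For the pivot $p$ of epoch $n$, the arms of $N_n(p)\setminus N_n(i)$ have depth in $[\epsilon,\epsilon+2\lambda_n^2)$. By (E1), there are at most $C\lambda_n^2n+3\sqrt{n\log n}\le\lambda_nn$ of them. So $N_n(u)=N_n(i)$ just after the comparison. From then on $N_n(u)\subseteq N_n(i)$, and Lemma 5(a) gives equality whenever $x_i\le x_u$.

(c) By (E1), the $\lceil n^{2/3}\rceil$-th smallest depth is $\Theta(n^{-1/(3\beta)})$, both in $[n]$ and in $[n/2]$. By (7) and (8), $\rho=\Theta(n^{-1/(3\beta)})$. Hence $|b-1/\beta|\le C/\log n$. The claim follows because $\psi$ is $1$-Lipschitz. ∎

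For $n\le t\le2n$, let $W_t$ be the largest value of $(x_j-x_{i_t^*})_+$ over arms $j\le2n$ with $x_j\le2\eta$ and $N_n(j)=N_n(i_t^*)$. Set $W_t=0$ if there is no such arm. By Lemma 6(a) and (b), on $\mathcal G_n$,
$$x_u\le x_{i_t^*}+W_t\quad\text{once Compare}(i_t^*)\text{ has been run in epoch }n.\tag{9}$$

**Lemma 7.** For each fixed $q\ge1$, $\ \mathbb EW_t^q\le Cn^{-q-1+1/\beta}$.

*Proof.* Sum over the at most $4n^2$ pairs $(i,j)$ with $i\le t$ and $j\le 2n$. Condition on $x_i=x$ and $x_j=x+h\le2\eta$, where $h>0$. If $i=i_t^*$ and $N_n(j)=N_n(i)$, then no other arm of $[n]$ has depth in $[0,x)\cup[x+\epsilon,x+h+\epsilon)$. This set has probability at least $c(x^\beta+h)$, because $\epsilon+2\eta<\bar x$. Therefore
$$\mathbb EW_t^q\le Cn^2\int_0^\infty\!\!\int_0^\infty h^q\,x^{\beta-1}\big(x^{\beta-1}+h^{\beta-1}\big)e^{-cn(x^\beta+h)}\,dx\,dh\le C\big(n^{-q-1+1/\beta}+n^{1-q-\beta}\big).$$
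The first term dominates, since $\beta+1/\beta\ge2$. ∎

### B.3 Proof of Theorem 4

Algorithm 2 compares $i_t^*$ before its pull in round $t$. By (9), round $t$ costs at most $W_t$ on $\mathcal G_n$. By Lemma 7, epoch $n$ has expected regret at most $Cn^{-1+1/\beta}+n\,\mathbb P(\mathcal G_n^c)$. Summing over powers of two $n<T$ gives $O(\log T)$ for $\beta=1$ and $O(1)$ for $\beta>1$. ∎

### B.4 Proof of Theorem 6

**Lemma 8.** Condition on $\mathcal H_n$, assume that $\mathcal G_n$ holds, and put $a=y_n+\delta+\delta_n$.

(a) Arm $i$ is flagged in epoch $n$ with probability at most $e^{2-2x_i/a}$. Consequently,
$$\mathbb E\Big[\sum_{i\text{ flagged}}(x_i+a)\ \Big|\ \mathcal H_n\Big]\le Cna^{\beta+1}.\tag{10}$$

(b) Let $x_i\le y_n$, and consider the first $k$ odd rounds of the epoch in which $i$ is available. The probability that $x_u\ge x_i$ in all of them and that $i$ is still unflagged after them is at most $e^{1-k\delta^2/2}$.

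*Proof.* Given the past, an increment $Y$ of $S(i)$ has mean $x_u-x_i+\delta$ and is $1$-subGaussian. By Lemma 6(b), $x_u\le y_n$.

(a) The probability bound is trivial if $x_i\le a$. Otherwise every increment has conditional mean at most $-(x_i-a)$. So $\exp(2(x_i-a)S(i))$ is a supermartingale. By Lemma 2(d), $S(i)$ reaches $1/\delta$ with probability at most $e^{-2(x_i-a)/\delta}\le e^{2-2x_i/a}$.

Group the arms by depth in $[(k-1)a,ka)$ and apply (E2). The left side of (10) is then at most
$$\sum_{k\ge1}Cn(ka)^\beta\,(k+1)a\,e^{4-2k}\le Cna^{\beta+1}.$$

(b) Both $i$ and $u$ have depth less than $\epsilon$, so $i$ is observed in each of these rounds. While $x_u\ge x_i$, the conditional expectation of $e^{-\delta Y}$ is at most $e^{-\delta^2/2}$. Hence, after the $k$ rounds,
$$\mathbb E\big[e^{-\delta S(i)}\,\mathbf 1\{x_u\ge x_i\text{ in all }k\text{ rounds}\}\ \big|\ \mathcal H_n\big]\le e^{-k\delta^2/2}.$$
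An unflagged arm has $e^{-\delta S(i)}>e^{-1}$, and Markov's inequality gives the claim. ∎

**Lemma 9.** With $q=\beta+1$, we have $\mathbb Ey_n^q\le Cn^{-q/\beta}$.

*Proof.* Let $o=i_n^*$. Call epoch $n$ *successful* if both of the following hold.

- At most $n/4$ arms are flagged.
- During the first $n/2$ rounds, either $o$ is flagged or $u$ becomes strictly better than $o$.

Condition on $\mathcal H_n$ and assume $\mathcal G_n$. By Lemma 6, $a\le2\lambda_n^2+C\delta_n=o(1)$. So by (10) the expected number of flagged arms is at most $Cna^\beta=o(n)$, and the first condition fails with probability $o(1)$.

Since $\delta\ge8/\sqrt n$, Lemma 8(b) with $k=n/4$ shows that the second condition fails with probability at most $e^{-7}$. Thus the epoch is successful with conditional probability at least $9/10$.

The second half of the epoch has $n/4$ even rounds. In a successful epoch, $o$ is therefore either compared or overtaken. By (9), the final incumbent then has depth at most $x_o+W_n$. In an unsuccessful epoch, its depth is still at most $y_n$.

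The next pivot is this incumbent unless a reset occurs. In that case $y_{2n}\le y_n/10$ on $\mathcal G_{2n}$, by Lemma 6(a). Hence
$$\mathbb Ey_{2n}^q\le\mathbb E(x_o+W_n)^q+\big(10^{-1}+10^{-q}\big)\mathbb Ey_n^q+Cn^{-4}.$$

Since $\mathbb P(x_o>x)\le e^{-cnx^\beta}$, we have $\mathbb Ex_o^q\le Cn^{-q/\beta}$. Lemma 7 gives the same bound for $\mathbb EW_n^q$. Put $z_n=n^{q/\beta}\,\mathbb Ey_n^q$. Using $q\ge2$ and $q/\beta\le2$, we obtain $z_{2n}\le0.44\,z_n+C$. So $z_n$ is bounded. ∎

We now bound the regret of epoch $n$. The event $\mathcal G_n^c$ contributes $O(n^{-3})$. On $\mathcal G_n$, call a round *busy* if, at its start, some flagged arm has not yet been compared. There are three kinds of rounds.

**Busy rounds.** A busy even round pulls and compares a flagged arm $i$, at cost at most $x_i$. A busy odd round costs at most $y_n$ and is followed by a busy even round. Each arm is compared at most once. By (10), Lemma 6(c), Lemma 9 and (1), these rounds have expected cost at most
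$$Cn\big(\mathbb Ey_n^{\beta+1}+\delta_n^{\beta+1}\big)\le Cn\delta_n^{\beta+1}.$$

**Other rounds in which $i_t^*$ is already flagged.** Here $i_t^*$ has been compared and $u$ is pulled. By (9) and Lemma 7, these rounds have expected cost at most $Cn^{-1+1/\beta}\le C$.

**Other rounds in which $i_t^*$ is not yet flagged.** Each costs at most $y_n$. Let $B$ be the number of arms that are equal to $i_t^*$ for some round $t$ of the epoch. It is $\mathcal H_n$-measurable.

If $i=i_t^*$, then $x_u\ge x_i$ in all earlier rounds of the epoch. For each $k$, at most two rounds $t\ge i$ of the epoch are preceded by exactly $k$ odd rounds of the epoch in which $i$ is available. By Lemma 8(b), the conditional expected number of rounds of this third kind is at most
$$B\sum_{k\ge0}2e^{1-k\delta^2/2}\le CB\delta_n^{-2}.$$
Lemma 4 and $\sum_{n<t\le2n}1/t\le1$ give $\mathbb EB^2\le C$. Lemma 9 gives $\mathbb Ey_n^2\le Cn^{-2/\beta}$. By Cauchy–Schwarz, these rounds have expected cost at most $Cn^{-1/\beta}\delta_n^{-2}$.

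By (1), epoch $n$ therefore has expected regret at most $Cn^\kappa$. Summing over powers of two $n<T$ gives $O(\log T)$ when $\beta=1$, where $\kappa=0$, and $O(T^\kappa)$ when $\beta>1$. ∎

### B.5 Proof of Theorem 7

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. We use the standard bound $\varphi(z)\le(1+|z|)\bar\Phi(z)$.

**Upper bounds.** Put $z_0=\sqrt{8\log T}$. Let $\Omega$ be the event that $|\mu_i|\le z_0$ for all $i\le T$ and $H\le C\log T$. By Lemmas 2 and 4, $\mathbb P(\Omega^c)\le3T^{-3}$.

The regret is always at most $DT$, and $\mathbb ED^2\le1+4T$. So $\Omega^c$ contributes $O(1)$, by Cauchy–Schwarz. On $\Omega$, both $D$ and $\alpha\le1+D/\epsilon$ are $O(\sqrt{\log T})$. Thus (2) gives $O(\sqrt T\log T)$ without the graph.

With the graph, (3) and the bound $DT$ give
$$R_T\le C\log^{3/2}T+C\log^2T\cdot\mathbb E\big[\min\{T,1/\Gamma\}\,\mathbf 1_\Omega\big].$$
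For $|z|\le z_0$ and $0<y\le1/z_0$,
$$\mathbb P(|\mu_t-z|\le y)\le2ey\,\varphi(z)\le Cyz_0\,\bar\Phi(z).$$
Also $\mathbb E\,\bar\Phi(\mu_{t-1}^*)=1/t$. A union bound over $t$ gives $\mathbb P(\Omega,\ \Gamma\le y)\le Cy\log^{3/2}T$, and this bound is trivial for $y>1/z_0$. Integrating the tail gives
$$\mathbb E\big[\min\{T,1/\Gamma\}\,\mathbf 1_\Omega\big]\le1+C\log^{3/2}T\int_1^T\frac{dv}v=O(\log^{5/2}T).$$
Hence $R_T=O(\log^{9/2}T)$.

**Lower bound.** Choose $z$ with $\bar\Phi(z)=1/T$, so that $0\le z\le\sqrt{2\log T}$. Apply Lemma 1 with the sets of means
$$\mathsf A=[z+\epsilon,\infty),\qquad\mathsf B=(-\infty,0],\qquad\mathsf C=(-\infty,\epsilon],\qquad\mathsf E=(-\infty,z].$$
Integrating the bound on $\varphi/\bar\Phi$ over $[z,z+\epsilon]$ gives
$$\theta:=\mathcal P(\mathsf A)\ge T^{-1}e^{-\epsilon(1+z+\epsilon)}.$$
Take $w=\lceil\theta^{-1/2}\rceil$, which is at most $T/4$ for large $T$.

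Fix the other means in $\mathsf E$. In rounds $i,\dots,i+w-1$, every arm pulled before the first check of $i$ has mean in $(\epsilon,z]$. Such an arm is adjacent to neither a star nor a decoy. So $V_i$ has the same probability in both cases, and Lemma 1 applies.

The events $\{\mu_i\in\mathsf A\}\cap U_i$ are disjoint, and on each of them an unchecked star costs at least $w\epsilon$. So $R_T\ge w\epsilon M_{\rm star}$.

With probability at least $1-1/T$, some arm of index at most $T/2$ has mean at least $1+\epsilon$. On that event every check of a decoy costs at least $1$, and one pull checks at most $w$ arms. So $R_T\ge(M_{\rm decoy}-1)/w$.

Since $\mathcal P(\mathsf B)=1/2$ and $\mathcal P(\mathsf E)^{T-1}\ge1/e$, Lemma 1 gives
$$cT\le\frac{R_T}{w\epsilon\theta}+2(wR_T+1).$$
Hence $R_T\ge cT\sqrt\theta\ge c\sqrt T\,e^{-\epsilon\sqrt{(\log T)/2}}$. ∎
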